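# WHAT IS A KNOWLEDGE GRAPH WORTH? MINIMAX LEARNING ON A SOFTLY GATED SPECTRAL BRIDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectral bridge uses a knowledge graph to compress $M$ features into $k$ coordinates. If the graph is exact, this lowers the excess risk from $M/n$ to $k/n$. We ask how much of the gain survives when each node carries an unknown gate in $[1-\eta,1]$. For every weighted graph with an eigengap, we determine the minimax risk up to a logarithm, and up to constants when $k=1$. The rate depends on the graph only through how well its bridges concentrate on few coordinates. Consequently, soft thresholding, which never sees the graph, is within a factor $O(\log M+\eta^{-2})$ of the best graph-aware learner on every graph. This factor is optimal for $\eta\ge M^{-1/2}$. For incoherent bridges, learning the gate gains at most a constant. We also identify an exception. On graphs of degree at most $d$, requiring the Ramanujan eigengap constrains otherwise arbitrary weights so tightly that knowing the edges reduces the number of labels from $\Omega(M)$ to $O(\log M)$.

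## 1 INTRODUCTION

Predictors with many features and few labels often borrow structure from a knowledge graph (KG). GraphBridge (Anonymous, 2027) gates the node families of a KG, takes the top $k$ eigenvectors of the gated graph, and regresses on the resulting coordinates. Its implementation uses soft gates. Its analysis uses binary gates that a margin condition makes exactly recoverable, and charges the remaining graph error through a perturbation bound.

That bound does not tell us whether the graph was needed. A KG can be right about every relation and still be slightly wrong about the weight of each family. We therefore ask: **if the graph is known up to a soft gate, how much better can any learner do with the graph than without it?**

One might expect a gain that grows in proportion to $M$, at least on favorable graphs. We show that no such graph exists for a fixed gate tolerance and eigengap. A bridge spread over many families is moved by the gate in too many directions to learn. A bridge concentrated on few families can be found without the graph.

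**Contributions.** First, we give an explicit minimax rate for each individual graph, with no restriction on degrees, signs of weights, or bridge dimension. Second, we determine the largest possible value of the graph up to constants. Third, we show that learning the gate does not improve the rate for incoherent bridges, and we quantify the help available from a source sample. Fourth, we prove a rigidity theorem at the Ramanujan gap, where knowing the edges alone gives an exponential saving in labels.

**Relation to Existing Work.** Theorem 4.2 of Anonymous (2027) gives an upper bound whose graph term is of order $k\eta^2$ in our setting. Minimax theory for graph-based regression usually takes the graph as given (Kirichenko and van Zanten, 2017; Green et al., 2021). Le and Li (2022) study inference with a perturbed network eigenspace, and Zhao et al. (2026) study transfer of spectral subspaces. To our knowledge, these works give neither a rate for each gated graph nor a comparison with graph-blind learning.

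Thresholding is near-minimax over solid orthosymmetric sets, because these contain large hyperrectangles (Donoho et al., 1990; Donoho, 1993; Donoho and Johnstone, 1994). Unions of gated eigenspaces are in general neither orthosymmetric nor convex. Local entropy describes minimax rates much more generally (Le Cam, 1973; Birgé, 1983; Prasadan and Neykov, 2024), but it must still be computed for the set at hand. Our last theorem builds on Alon–Boppana bounds for unraveled balls (Jiang, 2019; Wang and Zhang, 2022; Polyanskii and Sadykov, 2024). We add an exact remainder term and use it to describe the extremal eigenvectors.

## 2 Problem Setup

**Learning Setting.** The learner knows a weighted graph $G\in\mathbb R^{M\times M}$ on $M$ node families. The anchors and the binary gate are granted, so $G$ may have zero rows. The true transfer graph is
$$W_g=\mathrm{diag}(g)\,G\,\mathrm{diag}(g),\qquad g\in[1-\eta,1]^M,$$
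with $g$ unknown. Let $B_g\in\mathbb R^{M\times k}$ hold its top $k$ orthonormal eigenvectors. Their span is the *bridge*. We observe $n$ independent pairs of family features and labels,
$$Y_i=U_i^\top w+\varepsilon_i,\qquad w\in\Theta(G)=\{B_g\beta:\ g\in[1-\eta,1]^M,\ \|\beta\|\le1\}.$$
This is the linear target model of GraphBridge, with the transported feature absorbed into $\beta$. An estimator is *graph-blind* if it depends on neither $G$ nor $k$.

**Challenges.** There are three obstacles to a lower bound. First, a gate acts on eigenvectors nonlinearly and nonlocally. Second, its effects on different eigenvectors can cancel in $B_g\beta$. Third, the usual remainder of order $\eta^2$ in an eigenvector expansion can exceed the estimation error that we want to detect.

## 3 Method: Sparse Gates and Blind Thresholding

Both learners below start from the marginal scores $\bar w=n^{-1}\sum_iY_iU_i$.

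> **Algorithm 1** Sparse gate selection and its graph-blind baseline
>
> **Input:** sample, graph $G$, dimension $k$, tolerance $\eta$, budget $m$
>
> **Stage 1: List candidate gates.** Take all gates with entries in $\{1-\eta j/n:0\le j\le n\}$ that differ from 1 on at most $m$ families.
>
> **Stage 2: Select a bridge.** Return the point nearest to $\bar w$ in the union of their bridges.
>
> **Baseline: Ignore the graph.** Put $\vartheta^2=2n^{-2}\log M\sum_iY_i^2$ and return $\hat w^{\rm th}_v=\mathrm{sign}(\bar w_v)(|\bar w_v|-\vartheta)_+$.

The first learner fits the gate only where the bridge has substantial mass. It uses exhaustive search. The baseline runs in linear time and needs no tuning.

## 4 Theoretical Analysis

Theorem 4.1 gives the rate on each graph, Theorem 4.2 gives the value of the graph, and Theorem 4.5 gives the exception. Proofs are in Sections C and D.

**Notation and oracle objects.** Matrix norms are operator norms. The minimax excess risk over a set $\Theta$ is $\mathcal R_n(\Theta)=\inf_{\hat w}\sup_{w\in\Theta}\mathbb E\|\hat w-w\|^2$. Let $B_{g,S^c}$ be $B_g$ with the rows in $S$ removed, and define
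$$\Psi(x)=\max_{g\in[1-\eta,1]^M}\ \min_{S\subseteq[M]}\Big\{\frac{|S|}{x}+\eta^2\|B_{g,S^c}\|^2\Big\}.$$

**Informal assumptions.** Features and noise are standard Gaussian. The graph has no loops and has relative eigengap at least $\gamma$, and $\eta$ is small compared with $\gamma$. Section B has the formal statements. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $\gamma$.

**Theorem 4.1** (Minimax risk on every graph). *Under Assumptions B.1 and B.2,*
$$c\Big\{\frac{k\wedge n}{n}+\Psi(n)\Big\}\le\mathcal R_n(\Theta(G))\le C\Big\{\frac{k\wedge n}{n}+\Psi\Big(\frac n{\log(2Mn)}\Big)\Big\}.$$
*If $k=1$, the upper bound holds with $\Psi(n)$.*

The two sides differ by at most a factor $C\log(2Mn)$. The learner pays $1/n$ for each family whose gate it fits, and $\eta^2$ times the bridge mass on the others. Taking $S=\emptyset$ corresponds to trusting the graph, and $S=[M]$ to discarding it.

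Intermediate choices give nonparametric rates. Consider a star whose $j$-th edge has weight proportional to $j^{-s-1/2}$, with $s>0$ fixed and $k=1$. For $1\le n\eta^2\le M^{2s+1}$, the risk has order $\eta^{2/(2s+1)}n^{-2s/(2s+1)}$.

**Theorem 4.2** (Value of the graph). *Under Assumptions B.1 and B.2, for all $G,k,n$,*
$$\sup_{w\in\Theta(G)}\mathbb E\|\hat w^{\rm th}-w\|^2\le C(\log M+\eta^{-2})\,\mathcal R_n(\Theta(G)).\tag{1}$$
*Moreover, for each $M,\eta,\gamma$,*
$$\inf_{\hat w\ \text{graph-blind}}\ \sup_{G,k,n}\ \frac{\sup_{w\in\Theta(G)}\mathbb E\|\hat w-w\|^2}{\mathcal R_n(\Theta(G))}\asymp\min\{M,\ \log M+\eta^{-2}\}.\tag{2}$$

An exact graph can thus be worth a factor $M$, but any fixed tolerance reduces this to order $\log M$. Inequality (1) passes to unions of the sets $\Theta(G)$. It therefore also applies when the binary gate or the edge weights are unknown.

**Corollary 4.3** (Incoherent bridges). *Suppose also that $n\ge k$ and that every row of the ungated basis $B_{\mathbf 1}$ has squared norm at most $\mu k/M$. With constants depending on $\gamma$ and $\mu$,*
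$$\mathcal R_n(\Theta(G))\asymp\min\{k/n+\eta^2,\ M/n\}.$$
*This rate is attained by the better of $\bar w$ and its projection onto the ungated bridge.*

Neither estimator learns a gate. Learning a soft gate can improve the rate only when the bridge is coherent.

**Corollary 4.4** (Source data). *In the setting of Theorem 4.1, suppose the learner also has $n_S$ independent source pairs from the same model, with an unknown unit coefficient in the same bridge. Then the minimax target risk is at least $c\{(k\wedge n)/n+\Psi(n+n_S)\}$. For $k=1$ this is its exact order.*

Finally, suppose that only the edges are known. For an unweighted graph $H$, let $\Theta^{\rm free}(H,\gamma)$ be the union of the unit balls of the top-$k$ eigenspaces of all nonnegative matrices supported on $H$ that satisfy the gap condition (3) in Section B.

For $\gamma'<\gamma$, apply (1) with $\eta=(\gamma-\gamma')/200$. The gated matrices still have relative gap at least $\gamma'$. Hence the risk of thresholding on $\Theta^{\rm free}(H,\gamma)$ is at most
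$$C_{\gamma,\gamma'}\log M\cdot\mathcal R_n(\Theta^{\rm free}(H,\gamma')).$$
The next theorem shows that one cannot take $\gamma'=\gamma$.

**Theorem 4.5** (Rigidity at the Ramanujan gap). *Let Assumption B.1 hold, with $k=1$, $d\ge3$, $M\ge4d$ and $\gamma_d=1-2\sqrt{d-1}/d$. Let $H$ range over graphs on $[M]$ of maximum degree at most $d$.*

*(a) For every $H$ and $n\ge2$,*
$$\mathcal R_n(\Theta^{\rm free}(H,\gamma_d))\le C_d\Big(\frac1{\log n}+\frac{\log M}n\Big).$$

*(b) For $n\le M$, every graph-blind estimator has risk at least an absolute constant on some $\Theta^{\rm free}(H,\gamma_d)$.*

*(c) For $0<\gamma<\gamma_d$ and $n\le M$, some $H$ has $\mathcal R_n(\Theta^{\rm free}(H,\gamma))\ge c_{d,\gamma}$.*

Behind part (a) is a structural fact. At this gap, a diffuse leading eigenvector must be close to the square root of a heat kernel of the unweighted graph, whatever the weights are.

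## 5 Conclusion

A soft gate makes a spectral bridge about as hard to learn as its coordinate profile suggests. This determines the risk on each graph and caps the advantage over thresholding at order $\log M+\eta^{-2}$. A larger advantage requires accurate weights, or a constraint that forces them to be accurate, as the Ramanujan gap does.

## AI DISCLOSURE

This paper was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A Scope and Limitations

We treat the linear model with white Gaussian features and the unnormalized bridge. The constants in Theorems 4.1 and 4.2 are polynomial in $1/\gamma$ and are not optimized. We do not know whether the logarithm in Theorem 4.1 is needed for $k>1$. Theorem 4.5 is proved only for $k=1$, and we do not claim that its term $1/\log n$ is sharp.

## B Assumptions

**Assumption B.1** (Sampling). *The variables $U_i\sim N(0,I_M)$ and $\varepsilon_i\sim N(0,1)$ are all independent.*

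The excess squared-loss risk of a linear predictor $\hat w$ is then $\|\hat w-w\|^2$. Projecting any predictor onto the linear functions cannot increase its risk, so our lower bounds cover nonlinear predictors too.

**Assumption B.2** (Graph and gate). *We have $1\le k<M$ and $0<\eta\le\gamma/200$. The matrix $G$ is symmetric with zero diagonal, and*
$$\|G\|=1,\qquad\lambda_k(G)-\max\{\lambda_{k+1}(G),0\}\ge\gamma.\tag{3}$$

It follows that $\gamma\le1$, $\|W_g\|\le1$ and $\|W_g-W_{g'}\|\le2\eta$ for all gates $g,g'$. Weyl's inequality gives
$$\lambda_k(W_g)\ge\gamma/2,\qquad\lambda_k(W_g)-\lambda_{k+1}(W_{g'})\ge\gamma/2.\tag{4}$$
Below, $P_g=B_gB_g^\top$, and a vector used as a multiplier denotes its diagonal matrix.

## C Finite-Sample Results

### C.1 Estimation Bounds

**Lemma C.1.** *Let $\|w\|\le1$. The following hold with an absolute constant $C$.*

*(a) Let $\mathcal F$ be a finite family of subspaces of dimension at most $D$, where $D\ge1$. The point $\hat w$ of their union nearest to $\bar w$ satisfies*
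$$\mathbb E\|\hat w-w\|^2\le C\Big\{\min_{V\in\mathcal F}\mathrm{dist}(w,V)^2+\frac{D+\log|\mathcal F|}n\Big\}.$$

*(b) For every $S$, $\ \mathbb E\|\hat w^{\rm th}-w\|^2\le C\{\|w_{S^c}\|^2+(1+|S|\log M)/n\}$.*

*Proof.* These are standard oracle inequalities, which we verify for our scores. Put $\nu=1+\|w\|^2\le2$. Regressing $U_i$ on $Y_i$ gives
$$\bar w=\chi w+\sqrt{\chi\nu/n}\,\zeta,$$
where $\chi=\sum_iY_i^2/(n\nu)\sim\chi_n^2/n$, and $\zeta$ is an independent centered Gaussian vector with covariance at most $I$.

Let $\hat w$ be nearest to $\bar w$ in any set containing a point $w_1$. Then $\|\hat w-w_1\|^2\le2\langle\bar w-w_1,\hat w-w_1\rangle$. If $e$ is the unit direction of $\hat w-w_1$, this gives
$$\|\hat w-w_1\|\le2\|w-w_1\|+2|\chi-1|+2\sqrt{2\chi/n}\,|\langle\zeta,e\rangle|.\tag{5}$$

For (a), take $w_1$ nearest to $w$ in the union. The projection $\Pi_V$ onto $V+\mathbb Rw_1$ satisfies $\mathbb Ee^{\|\Pi_V\zeta\|^2/4}\le2^{(D+1)/2}$. Thus $\mathbb E\max_V\|\Pi_V\zeta\|^2\le C(D+\log|\mathcal F|)$, and (5) proves the claim.

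For (b), soft thresholding of $x+z$ differs from $x$ by at most $\min\{|x|,2\vartheta\}+(|z|-\vartheta)_+$. A standard normal $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. Since $\vartheta^2=2\chi\nu\log M/n$,
$$\mathbb E[\|\hat w^{\rm th}-\chi w\|^2\mid\chi]\le2\chi^2\|w_{S^c}\|^2+8|S|\vartheta^2+2\chi\nu/n.$$
Take expectations and use $\mathbb E(\chi-1)^2=2/n$. □

The Kullback–Leibler divergence between the samples generated by $w$ and $w'$ is $n\|w-w'\|^2/2$. Suppose $\|w_\omega-w_{\omega'}\|^2=\delta^2\,\mathrm{Ham}(\omega,\omega')$ for $\omega,\omega'\in\{\pm1\}^m$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives
$$\mathcal R_n(\{w_\omega\})\ge\tfrac1{16}m\delta^2e^{-n\delta^2/2}.\tag{6}$$

### C.2 Bridge Perturbation

**Lemma C.2.** *For gates $g$ and $g'=(1+\sigma)g$,*
$$\|(W_{g'}-W_g)B_g\|\le3\|\sigma B_g\|,\qquad\|(I-P_{g'})B_g\|\le\frac6\gamma\|\sigma B_g\|.$$

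*Proof.* Write $W_gB_g=B_g\Lambda$. The first bound follows from $\|\sigma\|_\infty\le1$ and
$$W_{g'}-W_g=\sigma W_g+W_g\sigma+\sigma W_g\sigma.\tag{7}$$
The second is the residual argument of Davis and Kahan (1970). Put $Z=(I-P_{g'})B_g$ and $E=(I-P_{g'})(W_{g'}-W_g)B_g$. Then $W_{g'}Z-Z\Lambda=E$, so $Z=-\int_0^\infty e^{sW_{g'}}Ee^{-s\Lambda}\,ds$. By (4), $\|Z\|\le2\|E\|/\gamma$. □

### C.3 A Flat Direction in the Bridge

The next lemma is in the spirit of the little Grothendieck factorization (see Pisier, 2012). It keeps our constants independent of $k$.

**Lemma C.3.** *Let $B$ have orthonormal columns and let $\tau>0$. There are $t\in(0,1]^M$, $b\in\mathbb R^M$ and a unit vector $y\in\mathrm{col}(B)$ such that $\psi=\|tB\|^2$ satisfies*
$$2\psi\ge\min_S\{\tau^2|S|+\|B_{S^c}\|^2\},\qquad\|b\|^2=\psi,\qquad\|b\|_\infty\le\tau,\qquad\sum_vb_vt_vy_v\ge\tfrac34\psi.$$

*Proof.* Let $f$ be a function on $[0,\infty)$ with $f'(x)=\min\{1,\tau^2/x\}$. Choose a positive semidefinite $X$ of trace one that maximizes $\sum_vf(x_v)$, where $x_v=(BXB^\top)_{vv}$. Set $t_v=\sqrt{f'(x_v)}$.

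By first-order optimality, $X$ also maximizes $X'\mapsto\mathrm{tr}(B^\top t^2BX')$ over the same set. Hence
$$\psi=\sum_vt_v^2x_v=\sum_v\min\{x_v,\tau^2\}.$$
The set $S=\{v:x_v>\tau^2\}$ has $\tau^2|S|\le\psi$. Since $t_v=1$ outside $S$, it also has $\|B_{S^c}\|^2\le\psi$.

For $z\sim N(0,BXB^\top)$ we have $\mathbb E\|z\|\le1$, and so
$$\mathbb E\sum_vt_v^2\sqrt{x_v}\,|z_v|=\sqrt{2/\pi}\,\psi>\tfrac34\psi\,\mathbb E\|z\|.$$
Therefore some unit $y\in\mathrm{col}(B)$ has $\sum_vt_v^2\sqrt{x_v}|y_v|\ge\frac34\psi$. Take $b_v=\mathrm{sign}(y_v)t_v\sqrt{x_v}$, with $\mathrm{sign}(0)=1$. □

## D Proofs of Main Results

### D.1 Proof of Theorem 4.1: Lower Bound

Applying (6) inside one bridge, with $m=k$ and $\delta^2=\min\{1/k,1/n\}$, gives the term $(k\wedge n)/n$.

For the other term we use the invariance of a bridge under its own graph. We construct two priors on $\Theta(G)$, one the image of the other under the gated graph. Together they reveal the gate, so at least one of them is hard to estimate.

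**Step 1: Two priors.** Fix $g$ and write $W=W_g$, $B=B_g$. Set
$$a=\frac{\gamma\eta}2\le\frac{\gamma^2}{400},\qquad\tau=\frac{\gamma^3}{2592\,a\sqrt n},$$
and take $t,b,y,\psi$ from Lemma C.3. Let $s_v=1$ if $g_v\le1-\eta/2$, and $s_v=-1$ otherwise. For uniform $\omega\in\{\pm1\}^M$, put
$$\sigma_v=at_v(s_v+\omega_v)/2,\qquad g'=(1+\sigma)g,\qquad W'=W_{g'}.$$
Since $\sigma_v\in\{0,s_vat_v\}$ and $a\le\eta/2$, the vector $g'$ is a valid gate. Also $\|\sigma\|_\infty\le a$ and $\|\sigma B\|\le a\sqrt\psi$.

By (4), there is $w\in\mathrm{col}(B)$ with $\|w\|\le1$ and $Ww=\gamma y/2$. Define
$$u_\omega=P_{g'}w,\qquad u'_\omega=W'u_\omega.$$
Both belong to $\Theta(G)$. Lemma C.2 gives
$$\|u_\omega-w\|\le6a\sqrt\psi/\gamma,\qquad\|u'_\omega-Ww\|\le r:=9a\sqrt\psi/\gamma.$$

**Step 2: One prior is correlated with the gate.** By (7),
$$u'_\omega-Wu_\omega=\sigma Ww+W\sigma w+e,\qquad e=\sigma W\sigma w+(W'-W)(u_\omega-w).$$
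Since $\|W'-W\|\le3a$, we have $\|e\|\le19a^2\sqrt\psi/\gamma$.

Let $\xi_v=\omega_vb_v$, so that $\|\xi\|^2=\psi$. We have $\mathbb E[\omega_v\sigma_u]=\frac12at_v\mathbb I\{u=v\}$, and $W$ has zero diagonal. Therefore
$$\mathbb E\langle\xi,\sigma Ww\rangle\ge\tfrac3{16}a\gamma\psi,\qquad\mathbb E\langle\xi,W\sigma w\rangle=0,\qquad|\langle\xi,e\rangle|\le\tfrac1{16}a\gamma\psi.$$
Thus $\mathbb E\langle\xi,u'_\omega-Wu_\omega\rangle\ge a\gamma\psi/8$. Taking $(A,\theta_\omega,\theta_0)$ to be one of $(I,u'_\omega,Ww)$ and $(-W,u_\omega,w)$, we obtain
$$\mathbb E\langle\xi,A\theta_\omega\rangle\ge a\gamma\psi/16,\qquad\|\theta_\omega-\theta_0\|\le r,\qquad\|A\|\le1.\tag{8}$$

**Step 3: The sample cannot reproduce this correlation.** Generate the sample $\mathcal D$ from $\theta_\omega$. The posterior mean $\hat\theta$ minimizes the Bayes risk and satisfies $\|\hat\theta-\theta_0\|\le r$. Pinsker's inequality, independence of the $\omega_v$, and comparison with the sample law under $\theta_0$ give
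$$\tfrac12\sum_v\mathbb E\big(\mathbb E[\omega_v\mid\mathcal D]\big)^2\le\sum_vI(\omega_v;\mathcal D)\le I(\omega;\mathcal D)\le nr^2/2.\tag{9}$$
Since $\mathbb E\xi=0$ and $\|b\|_\infty\le\tau$,
$$\mathbb E\langle\xi,A\hat\theta\rangle=\mathbb E\big\langle\mathbb E[\xi\mid\mathcal D],A(\hat\theta-\theta_0)\big\rangle\le\tau\sqrt n\,r^2=a\gamma\psi/32.$$
Subtract this from (8) and apply Cauchy–Schwarz. With Lemma C.3, this yields
$$\mathbb E\|\hat\theta-\theta_\omega\|^2\ge\frac{a^2\gamma^2\psi}{1024}\ge c_0\gamma^8\min_S\Big\{\frac{|S|}n+\eta^2\|B_{S^c}\|^2\Big\}$$
for an absolute $c_0>0$. Maximize over $g$. □

### D.2 Proof of Theorem 4.1: Upper Bound

**General $k$.** If $k>n$, use the zero estimator. Otherwise let $\ell=\log(2Mn)$ and $\psi=\Psi(n/\ell)$, and run Algorithm 1 with $m=\lfloor n\psi/\ell\rfloor$. There are at most $(2Mn)^m$ candidates.

For the true gate $g$, some $S$ has $|S|\le m$ and $\eta^2\|B_{g,S^c}\|^2\le\psi$. Round $g$ to the grid on $S$ and replace it by 1 elsewhere. The resulting candidate $(1+\sigma)g$ has $\|\sigma B_g\|\le1/n+2\sqrt\psi$. Lemmas C.2 and C.1(a) bound the risk by $C(k/n+\psi)$.

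**The case $k=1$.** We bound the local entropy and then follow Le Cam and Birgé. Fix $w_0\in\Theta(G)$ with gate $g$. Put $W=W_g$, $\lambda=\lambda_1(W)$ and $T=(\lambda I-W)^+$, so that $\|T\|\le2/\gamma$ and $Tw_0=0$. Choose $S$ with $|S|\le n\Psi(n)$ and $\eta^2\|B_{g,S^c}\|^2\le\Psi(n)$.

Any $w\in\Theta(G)$ satisfies $hWhw=\lambda'w$ for a diagonal $h$, where $\|h-I\|$, $\|I-h^{-1}\|$ and $|\lambda-\lambda'|$ are all at most $2\eta$. Rearranging and applying $T$ gives
$$(I-P_g)w=TW(h-I)w+\lambda'T(I-h^{-1})w+(\lambda-\lambda')T(w-w_0).$$
The space $V=\mathrm{col}(B_g)+T\mathbb R^S+TW\mathbb R^S$ contains $w_0$ and has dimension at most $D=1+2n\Psi(n)$. Since $\|w_{S^c}\|\le\|B_{g,S^c}\|+\|w-w_0\|$,
$$\mathrm{dist}(w,V)\le\frac{8\eta}\gamma\|w_{S^c}\|+\frac{4\eta}\gamma\|w-w_0\|\le\frac8\gamma\sqrt{\Psi(n)}+\frac1{16}\|w-w_0\|.$$

Let $\delta\ge\delta_0:=128\gamma^{-1}\sqrt{D/n}$. Points of $\Theta(G)$ within $\delta$ of $w_0$ are within $\delta/8$ of $V$. A $\delta/2$-separated set of such points projects to a $\delta/4$-separated set in a ball of radius $\delta$ in $V$, so it has at most $9^D$ elements. Hence these points are covered by $9^D$ balls of radius $\delta/2$ centered in $\Theta(G)$.

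Let $\mathcal N$ be a maximal subset of $\Theta(G)$ with all distances greater than $\delta_0$. By iterating the covering, at most $9^{D(j+1)}$ of its points lie within $2^j\delta_0$ of any one of them. Let $\hat w\in\mathcal N$ be nearest to $\bar w$, and let $w_1\in\mathcal N$ be within $\delta_0$ of the truth.

For $j\ge1$, let $A_j$ be the maximum of the right side of (5) over the net points whose distance from $w_1$ is in $(2^{j-1}\delta_0,2^j\delta_0]$. The Gaussian maximal inequality gives $\mathbb EA_j^4\le Cj^2\delta_0^4$. Therefore
$$\mathbb E\|\hat w-w_1\|^2\le\sum_{j\ge1}\frac{\mathbb EA_j^4}{4^{j-1}\delta_0^2}\le C\delta_0^2\le C\{1/n+\Psi(n)\}.\qquad\square$$

### D.3 Proof of Theorem 4.2

By Lemma C.1(b), the risk of thresholding on $\Theta(G)$ is at most $C(\log M+\eta^{-2})\{1/n+\Psi(n)\}$. Theorem 4.1 now gives (1). The estimator $\bar w$ has risk at most $CM/n$, while $\mathcal R_n(\Theta(G))\ge c/n$. Together these prove the upper bound in (2).

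For the lower bound we may assume that $M$ is large, since the ratio is at least 1. Let $N=\lfloor M/2\rfloor$ and $k=1$. Both families below satisfy (3) with gap 1.

**Single edges.** Let $G$ be any one of $N$ disjoint edges, and let $n=\lceil\log M\rceil$. Knowing $G$ gives risk at most $C/n$. The $N$ leading eigenvectors are orthonormal, and the sample has mutual information at most $n/2$ with a uniformly chosen one. By Fano's inequality, every graph-blind estimator has risk at least $c$ on one of them. The ratio is at least $c\log M$.

**Cliques.** Let $G$ be a normalized clique on $N$ vertices, with vertex $i$ placed at either $2i-1$ or $2i$, and let $n=M$. Projection onto the ungated bridge has risk at most $C(1/M+\eta^2)$, by Lemmas C.1(a) and C.2. The leading eigenvectors of the $2^N$ placements form a hypercube with $\delta^2=2/N$. By (6), the graph-blind risk is at least $c$. The ratio is at least $c\min\{M,\eta^{-2}\}$. □

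### D.4 Proofs of Corollaries 4.3 and 4.4

Incoherence gives $\|B_{\mathbf1,S^c}\|^2\ge\|B_{\mathbf1,S^c}\|_F^2/k\ge1-\mu|S|/M$. Hence $\Psi(n)\ge\frac12\min\{\eta^2,M/(\mu n)\}$. The two estimators have risks at most $CM/n$ and $C(k/n+\eta^2)$, by Lemmas C.1(a) and C.2. This proves Corollary 4.3.

For Corollary 4.4, the bound $(k\wedge n)/n$ persists because its proof can keep the gate and source coefficient fixed. In Step 1 of Section D.1, give the source the coefficient $P_{g'}y/\|P_{g'}y\|$, which is within $2r$ of $y$. Then (9) holds with $n+4n_S$ in place of $n$, and we make the same replacement in $\tau$.

Now let $k=1$. If $n_S\le n$, ignore the source. Otherwise estimate the source coefficient by Theorem 4.1 and project the target scores onto the span of that estimate. By Lemma C.1(a), the risk is at most $C\{1/n+\Psi(n_S)\}$. In both cases, $\Psi(x/2)\le2\Psi(x)$ and monotonicity finish the proof. □

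### D.5 Auxiliary Lemma for the Ramanujan Gap

In this subsection constants depend only on $d$. Put $q=d-1$, $\rho=2\sqrt q/d$ and $\kappa=(1+\rho)/2$. A ball of radius $r$ in a $d$-regular graph has at most $3q^r$ vertices.

**Lemma D.1.** *Let $H$ be $d$-regular, and let $R$ be its simple random walk with holding probability $1/2$. Let $W$ be symmetric, nonnegative and supported on the edges of $H$, with $\lambda_1(W)=1$ and $\lambda_2(W)\le\rho$. Let $\phi\ge0$ be its unit leading eigenvector, and write $\max_v\phi_v^2=\phi_o^2=e^{-L}$.*

*(a) For every integer $l\ge0$, $\ \sum_{\mathrm{dist}(o,v)>l}\phi_v^2\le e^L\kappa^{2l}$.*

*(b) If $L\ge L_0(d)$, there are a vertex $u$ with $\phi_u>0$ and an integer $p\le CL$ such that $\|\phi-\sqrt{R^p(u,\cdot)}\|^2\le C/L$.*

*Proof.* The matrix $\widetilde W=(I+W)/2$ satisfies
$$\|\widetilde W^l-\phi\phi^\top\|\le\kappa^l.\tag{10}$$
Row $o$ of $\widetilde W^l$ vanishes beyond distance $l$, which gives (a).

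**Step 1: A sum-of-squares identity.** Put $r=\lfloor L/(2\log q)\rfloor$ and $t=\rho+r^{-2}$. Since $W\preceq\rho I+\phi\phi^\top$, the restriction $W_S$ to any ball $S$ of radius $r$ satisfies
$$\lambda_1(W_S)\le\rho+3e^{-L/2}<t$$
when $L_0$ is large.

For $j\le r$, let $T_j(u)$ be the weighted adjacency matrix of the tree of nonbacktracking walks of length at most $j$ from $u$. Take $S$ centered at $u$, and pull back the positive vector $(tI-W_S)^{-1}\mathbf1$ to this tree. The resulting vector $f$ has $T_j(u)f<tf$ entrywise. Thus $tI-T_j(u)$ is positive definite.

On ordered adjacent pairs define
$$x^0_{uv}=0,\qquad h_u^j=t-\sum_{v\sim u}x^j_{uv},\qquad z^j_{uv}=h_u^j+x^j_{uv},\qquad x^{j+1}_{vu}=W_{uv}^2/z^j_{uv}.$$
By induction, $h_u^j$ is the Schur complement of $tI-T_j(u)$ at the root, and $z^j_{uv}$ is the same quantity with the branch through $v$ removed. So for $j\le r$ we have $h_u^j>0$ and $0\le x^j_{uv}<z^j_{uv}\le t$. The definitions also give
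$$\sum_{v\sim u}(z^j_{uv}+qx^j_{uv})=dt.$$

Let $s_j=\sin\frac{\pi(j+1)}{r+2}$ and
$$\Delta_j=\sum_{(u,v)}\Big(s_j\phi_u\sqrt{z^j_{uv}}-s_{j+1}\phi_v\sqrt{qx^{j+1}_{vu}}\Big)^2.$$
Expand the squares, using $x^0=0$, $s_{r+1}=0$ and $\phi^\top W\phi=1$. This gives
$$\sum_{j=0}^r\Delta_j=dt\sum_{j=0}^rs_j^2-2\sqrt q\sum_{j=0}^rs_js_{j+1}=\frac{d(r+2)}2\Big(t-\rho\cos\frac\pi{r+2}\Big)\le\frac Cr.$$
Nonnegativity of this expression recovers the regular case of Theorem 1.5 of Wang and Zhang (2022). We use the individual squares.

**Step 2: The weighted walk is nearly uniform.** Let $\mu_u=\phi_u^2$. On the support of $\mu$, the matrix $Q_{uv}=W_{uv}\phi_v/\phi_u$ is a Markov kernel with stationary law $\mu$.

Choose $j\in[r/3,2r/3]$ with $\Delta_{j-1}+\Delta_j\le C/r^2$. The numbers $s_{j-1},s_j,s_{j+1}$ exceed $1/2$ and differ by $O(1/r)$. Hence, for $i\in\{j-1,j\}$,
$$\sum_{(u,v)}\Big(\phi_u\sqrt{z^i_{uv}}-\phi_v\sqrt{qx^{i+1}_{vu}}\Big)^2\le C/r^2.$$
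The two terms in each bracket have geometric mean $(\sqrt q\,W_{uv}\phi_u\phi_v)^{1/2}$. This lies between them and is symmetric in $u,v$. Compare it with the first term for $i=j$. Compare it with the second term for $i=j-1$, and exchange $u$ and $v$. Since $x^j$, $z^j$ and $Q$ are bounded, we may remove the square roots to get
$$\sum_u\mu_u\sum_{v\sim u}\Big[(z^j_{uv}-\sqrt q\,Q_{uv})^2+(x^j_{uv}-Q_{uv}/\sqrt q)^2\Big]\le C/r^2.$$
The difference $z^j_{uv}-x^j_{uv}=h^j_u$ does not depend on $v$, and $\sqrt q\ne1/\sqrt q$. So the rows of $Q$ are close, on average, to being constant on neighbors. The best constant is the row mean $1/d$, and therefore
$$\sum_u\mu_u\sum_{v\sim u}(Q_{uv}-1/d)^2\le C/L^2.\tag{11}$$

**Step 3: The walk mixes before the errors accumulate.** Let $\widetilde Q=(I+Q)/2$. We use $\|\sqrt\alpha-\sqrt{\alpha'}\|^2\le\mathrm{KL}(\alpha\|\alpha')\le\chi^2(\alpha\|\alpha')$ for probability vectors. By (11), the one-step divergence between $\widetilde Q$ and $R$ has $\mu$-average at most $C/L^2$. The chain rule for the stationary chain, followed by data processing, gives
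$$\sum_u\mu_u\Big\|\sqrt{\widetilde Q^p(u,\cdot)}-\sqrt{R^p(u,\cdot)}\Big\|^2\le Cp/L^2.$$

By (10), $\chi^2(\widetilde Q^p(u,\cdot)\|\mu)\le\kappa^{2p}/\mu_u$. By (a), the ball of radius $l=\lceil L/\log(1/\kappa)\rceil$ around $o$ misses mass at most $e^{-L}$. Hence
$$\sum_u\mu_u\Big\|\sqrt{\widetilde Q^p(u,\cdot)}-\phi\Big\|^2\le3q^l\kappa^{2p}+2e^{-L}\le3e^{-L}$$
for some $p\le CL$. The triangle inequality and averaging over $u$ prove (b). □

### D.6 Proof of Theorem 4.5

**Part (a).** Embed $H$ in a finite $d$-regular graph and extend all weights by zero. We apply Lemma C.1(a) to two kinds of subspaces, restricted to the original $M$ coordinates:

- the lines spanned by $\sqrt{R^p(u,\cdot)}$, for $u\in[M]$ and $p\le C_d\log M$;
- the coordinate subspaces of the balls of radius $l=\lfloor\log n/(2\log q)\rfloor$ centered in $[M]$.

Their dimensions are at most $3\sqrt n$, and $\log|\mathcal F|\le C_d\log M$. Put $c_1=\log(1/\kappa)/(2\log q)$, so that $\kappa^{2l}\le C_dn^{-2c_1}$. We may assume $c_1\log n\ge L_0$, since the zero estimator handles bounded $n$.

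The true coefficient is $\beta\phi$, with $|\beta|\le1$ and $\phi$ as in Lemma D.1. Note that $L\le\log M$. If $L\le c_1\log n$, part (a) of that lemma puts the coefficient within squared distance $C_dn^{-c_1}$ of a coordinate subspace. Otherwise part (b) puts it within squared distance $C_d/\log n$ of one of the lines. The risk bound follows.

**Parts (b) and (c).** By repeated 2-lifts of $K_{d,d}$, Marcus et al. (2015) obtain $d$-regular graphs on $2d\cdot2^j$ vertices with $\lambda_2\le2\sqrt{d-1}$, for every $j\ge0$. Choose one with $N\in(M/4,M/2]$ vertices. Its adjacency matrix divided by $d$ has gap at least $\gamma_d$ and a constant leading eigenvector.

Placing vertex $i$ at $2i-1$ or $2i$ gives a hypercube of leading eigenvectors with $\delta^2=2/N$. Then (6) proves (b).

For (c), fix one placement $H$, with normalized adjacency matrix $G$, and take $\eta=(\gamma_d-\gamma)/200$. Then $\Theta(G)\subseteq\Theta^{\rm free}(H,\gamma)$. Corollary 4.3, with incoherence parameter 4, gives the claim. □
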